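\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Prf}{\medskip\noindent{\bf Proof: }}
\def\endpf{\hfill$\blacksquare$\bigskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{{\cal K}}
\newcommand{\R}{\mathbb{R}}

\title{Polynomial-Time Equilibria of Two-Player Ergodic Cost-Coupled Games\\
with Limsup Average Costs and Local Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players control independent finite Markov chains and observe nothing
about each other. Each minimizes a limsup expected average cost, subject to
constraints of the same kind. Stationary Nash equilibria of such games are
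PPAD-hard to compute. We ask whether a common calendar makes equilibria
easier to find. Assume that the data are rational and that every stationary
policy induces a single recurrent class, which is aperiodic. If each player's
constraints involve only her own chain and can be met, we compute an exact
constrained Nash equilibrium in polynomial time, for arbitrarily coupled
objectives. It alternates between two stationary multi-policies, and the
averages of both objectives converge. Under a strong Slater condition we also
allow coupled constraints. If each of these binds both players, we find a
feasible $\eps$-equilibrium in time polynomial in the input length and
$\log(1/\eps)$. If all but a fixed number do, the time is polynomial in the
input length, $1/\eps$ and the inverse Slater margin. Within a class of
policies that contains ours and the periodic ones, the problem becomes
PPAD-hard with three players, with unrestricted coupled constraints, or with
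periodic chains. Our equilibria rely on the limsup criterion and need not be
uniform equilibria.
\end{abstract}

\section{Introduction}

In a dynamic non-cooperative game each player takes decisions over time, and
what she pays depends on the decisions of the others. The existence of an
equilibrium usually comes from a fixed point theorem, which gives no
efficient way of finding one. Two players who see each other's actions can
often avoid this difficulty, by agreeing on a course of play and enforcing it
with threats. Threats are of no use when neither player can see what the
other does.

This paper concerns the cost-coupled constrained stochastic games of Altman,
Avrachenkov, Bonneau, Debbah, El-Azouzi and Menasche \cite{source}. They have
three features:
\begin{enumerate}
\item Each player drives a finite Markov chain of her own.
\item She observes her own states and actions and nothing else, not even her
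costs.
\item Her objective and her constraints are upper limits of expected time
averages, and they may involve all the chains.
\end{enumerate}
For example, two wireless terminals may each choose a power level from their
own channel and buffer states. Interference couples their throughputs, while
each has its own bounds on average power and queue length.

It is proved in \cite{source} that a stationary equilibrium exists under
ergodicity and Slater conditions. Finding one is PPAD-hard, because bimatrix
games are a special case \cite{CDT,Etesami}. The definition of equilibrium in
\cite{source} also admits nonstationary policies, however, and the players do
share one piece of information, namely the date. We ask whether
\emph{the calendar alone makes an equilibrium easy to compute.}

For two players with ergodic chains and rational data, we show that it does
when each player's constraints concern only her own chain and can be met. An
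exact equilibrium is then computable in polynomial time, with no assumption
on the objectives, no Slater condition and no bound on mixing times. Under
the Slater condition of \cite{source} we obtain feasible approximate
equilibria efficiently, provided that all but a fixed number of the coupled
constraints bind both players. We complement these results by hardness
results for an explicit class of nonstationary policies.

In our equilibria the players take turns. On each of a sequence of rapidly
growing blocks, one player, the \emph{leader}, uses a stationary policy, and
the other, the \emph{follower}, uses an optimal response to it. If a player
pays no more when leading than when following, then her upper limit is
attained on blocks where she cannot improve. The computational task is to
arrange this for both players at once.

\head{Related work.}
Zero-sum cost-coupled games are solved by linear programming in \cite{AAMM}.
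In the general case, Singh and Hemachandra \cite{SH} characterize the
stationary equilibria as global optima of a nonconvex program. The learning
algorithms of Etesami \cite{Etesami,Etesami26} reach Nash equilibria under
additional assumptions such as social concavity or variational stability. For
general costs they give weaker guarantees, such as coarse correlated
equilibrium. The polynomial algorithms of \cite{LS,ML} for two-player
repeated games rest on observing and punishing deviations.

The device of growing blocks, on which the players take turns at responding
optimally, comes from Lehrer's work on lower equilibria of repeated games
\cite{Lehrer}. See also \cite{Shimkin} for nonstationary policies in
constrained zero-sum games. With one state per player and no constraints,
Lehrer's device applied to a correlated equilibrium already gives a
polynomial algorithm, so we do not claim that case as new. That route meets
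two obstacles here. A player has exponentially many deterministic stationary
policies. Moreover, the leader would have to vary her play within a block,
and a constrained follower can exploit this by moving her budget between
dates. We overcome both by finding a single stationary policy for each
leader.

Our use of an auxiliary zero-sum game is modelled on response-based
approachability \cite{BS}. Bisection over a family of zero-sum games solves
rank-one bimatrix games in \cite{rank1}. The idea that monotonicity of one
coordinate permits fast root finding in the plane appears in \cite{HLS}. Our
three-player reduction uses the game of Borgs et al.\ \cite{myth}. Coupled
constraints are shown to make correlated equilibria hard in \cite{BCCF}.

\section{The model and main results}

There are $N$ players. Player $i$ is described by the following data.
\begin{itemize}
\item A finite set ${\bf S}_i$ of local states, and a finite set
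${\bf A}_i(s)$ of actions at each state $s$. Her set of state-action pairs is
$\cK_i$, and $\cK=\prod_i\cK_i$.
\item Probabilities ${\cal P}^i_{sas'}$ of moving from $s$ to $s'$ under
action $a$.
\item Immediate costs $c_i^j:\cK\to[-1,1]$, $j=0,\dots,B_i$. The index $j=0$
gives her objective and the other indices give her constraints. The
constraint bounds are taken to be zero, which can be arranged by subtracting
constants and rescaling.
\item The law $\beta_i$ of her initial state. The initial states are
independent.
\end{itemize}
All numbers are rational and are listed explicitly. We write $L$ for the
binary length of the input.

\head{Information and policies.}
A policy $u_i$ draws each action of player $i$ from a distribution that may
depend on the date, on her past states and actions, and on her current state.
The players randomize independently. A policy is \emph{stationary} if the
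distribution depends on the current state only. A multi-policy is a tuple
$u=(u_1,\dots,u_N)$, and $[u_{-i}|v_i]$ is obtained from $u$ by replacing
$u_i$ with $v_i$.

\head{Costs and constraints.}
Let $K^t\in\cK$ collect the state-action pairs at time $t$, and put
\[
C^{i,j}_T(u)=\frac1T\sum_{t=1}^T E^u c_i^j(K^t),\qquad
C^{i,j}(u)=\limsup_{T\to\infty}C^{i,j}_T(u).
\]
We call $u$ \emph{$i$-feasible} if $C^{i,j}(u)\le0$ for $j=1,\dots,B_i$, and
\emph{feasible} if this holds for every $i$.

\begin{definition}
A multi-policy $u$ is an \emph{$\eps$-equilibrium} if it is feasible and
\[
C^{i,0}(u)\le C^{i,0}([u_{-i}|v_i])+\eps
\]
for every $i$ and every policy $v_i$ for which $[u_{-i}|v_i]$ is
$i$-feasible. A $0$-equilibrium is a \emph{constrained Nash equilibrium}.
\end{definition}

For $\eps=0$ this is Definition 2.1 of \cite{source}. The constraints hold
exactly even when $\eps>0$.

When $N=2$ we distinguish three kinds of constraint. A constraint $c_i^j$ is
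\emph{local} if it depends only on the state and action of player $i$, and
\emph{coupled} otherwise. A coupled constraint is \emph{common} if the same
function is also a constraint of the other player, and \emph{one-sided}
otherwise. In the wireless example, a power budget is local, a bound on the
collision rate imposed on both terminals is common, and a terminal's minimum
throughput is one-sided. Let $m$ be the number of one-sided constraints.

\head{Rotating policies.}
Average costs ignore any finite initial period, so a policy given as a
program could hide an exhaustive search inside the play. We therefore require
an explicit output. Block $1$ consists of time $1$, and for $k\ge2$ block $k$
consists of the times $(k-1)!<t\le k!$. A \emph{regime} is a finite list of
stationary multi-policies, used in cyclic order, one per time step. A
\emph{rotating} multi-policy is a finite list of regimes, used in cyclic
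order, one per block. To compute it is to write out these lists, with
rational probabilities. Stationary and periodic multi-policies are rotating.
We call a rotating multi-policy \emph{alternating} if it has two regimes,
each consisting of one stationary multi-policy.

\head{Assumptions.}
\begin{itemize}
\item \underline{($\Pi_1$) Ergodicity:} Under each stationary policy of each
player, her chain has a single recurrent class, and this class is aperiodic.
\item \underline{($\Pi_2$) Strong Slater condition:} The input includes a
number $\eta\in(0,1]$ with the following property. Each player $i$ has a
policy $v_i$ with $C^{i,j}([u_{-i}|v_i])\le-\eta$ for all $u_{-i}$ and all
$j\ge1$.
\end{itemize}
These are the assumptions of \cite{source}, with ergodicity read as including
aperiodicity. The algorithms do not need to verify them.

\begin{thm}\label{main}
Let $N=2$, assume $\Pi_1$, and let $0<\eps\le1$.
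\begin{itemize}
\item[(i)] If all constraints are local and a feasible multi-policy exists,
then an alternating constrained Nash equilibrium $u$ can be computed in time
polynomial in $L$. Moreover, $C_T^{1,0}(u)$ and $C_T^{2,0}(u)$ converge as
$T\to\infty$.
\item[(ii)] If $\Pi_2$ holds and $m=0$, then an alternating
$\eps$-equilibrium can be computed in time polynomial in $L$ and
$\log(1/\eps)$.
\item[(iii)] If $\Pi_2$ holds, then an alternating $\eps$-equilibrium can be
computed in time $(L/(\eps\eta))^{O(m+1)}$.
\end{itemize}
\end{thm}

By contrast, finding a stationary $\eps$-equilibrium is PPAD-hard for
inverse-polynomial $\eps$, even with one state per player and no constraints
\cite{CDT}. The next theorem explains the restrictions in
Theorem~\ref{main}.

\begin{thm}\label{hard}
In each of the following classes it is PPAD-hard to compute a rotating
$\eps$-equilibrium, with $1/\eps$ bounded by a polynomial in $L$:
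\begin{itemize}
\item[(i)] three players, one state each, and no constraints;
\item[(ii)] two players, one state each, $m$ unrestricted, and $\Pi_2$
holding with $1/\eta$ bounded by a polynomial in $L$;
\item[(iii)] two players, no constraints, and $\Pi_1$ holding except for
aperiodicity.
\end{itemize}
\end{thm}

\begin{remark}{\rm
It is essential that deviations are evaluated by the upper limit, as in
\cite{source}. A deviating player may lower her average at the ends of the
blocks in which she leads. Suppose we demanded that no deviation gain more
than $\eps+o(1)$ in $C_T^{i,0}$ as $T\to\infty$, as in a uniform equilibrium.
In a bimatrix game, the deviations to stagewise best replies would then show
that some profile listed in a rotating equilibrium is a $2\eps$-Nash
equilibrium. That stronger problem is therefore PPAD-hard.
}\end{remark}

\section{Proof of main results}

We use the following standard facts. Rational linear programs and convex
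quadratic programs can be solved exactly in polynomial time
\cite{Schrijver,KTK}. The vertices and the optimal value of a rational linear
program have polynomial length. A rational point of a rational polytope can
be written as a convex combination of vertices in polynomial time
\cite{Schrijver}.

Until the proof of Theorem~\ref{hard}, we let $N=2$ and assume the hypotheses
of one of the parts of Theorem~\ref{main}. In part (i) we put $\eta=1$. Let
$n=\max_i|\cK_i|$.

\head{Occupation measures.}
Let $Z_i$ be the polytope of probability vectors $z$ on $\cK_i$ such that
\begin{equation}\label{balance}
\sum_a z(s',a)=\sum_{s,a}z(s,a){\cal P}^i_{sas'}\qquad(s'\in{\bf S}_i).
\end{equation}
For $z\in Z_i$, let $g(z)$ be the stationary policy that chooses $a$ at $s$
with probability proportional to $z(s,a)$, and uniformly if these numbers all
vanish. The state marginal of $z$ is invariant under $g(z)$. By $\Pi_1$, the
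law of the state-action pair under $g(z)$ therefore tends to $z$
geometrically, uniformly in the initial law. Conversely, under an arbitrary
policy, the average of these laws over times $1,\dots,T$ satisfies
(\ref{balance}) up to $1/T$, by telescoping. Its accumulation points thus lie
in $Z_i$.

For probability vectors $x$ on $\cK_1$ and $y$ on $\cK_2$, write
$c(x,y)=\sum_{k,l}x(k)y(l)c(k,l)$. Each cost is then $1$-Lipschitz in each
argument for $\|\cdot\|_1$. The two players' processes are independent under
every multi-policy. Hence $E^uc(K^t)=c(x^t,y^t)$, where $x^t$ and $y^t$ are
the laws of their state-action pairs at time $t$.

Let $X\subseteq Z_1$ and $Y\subseteq Z_2$ be the polytopes cut out by the
local constraints. Write $F=c_1^0$ and $G=c_2^0$, and put
\begin{align*}
\varphi(y)&=\min\{F(x,y):x\in X,\ c_1^j(x,y)\le0\text{ for all }j\ge1\},\\
\psi(x)&=\min\{G(x,y):y\in Y,\ c_2^j(x,y)\le0\text{ for all }j\ge1\}.
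\end{align*}
These are the optimal response programs of \cite{source}. They are feasible
under our hypotheses. In part (i), take accumulation points of the average
laws under a feasible multi-policy. Under $\Pi_2$, take an accumulation point
$x^\circ$ of the average laws under $v_1$. Playing $v_1$ against $g(y)$ shows
that
\begin{equation}\label{slater}
c_1^j(x^\circ,y)\le-\eta\qquad(y\in Z_2,\ j\ge1),
\end{equation}
and the same argument applies to player 2.

\begin{proposition}\label{turns}
Let $x,x'\in X$, $y,y'\in Y$ and $\eps\ge0$. Suppose that $c_i^j\le0$ at both
$(x',y)$ and $(x,y')$, for all $i$ and all $j\ge1$, and that
\begin{equation}\label{lead}
\max\{F(x',y),F(x,y')\}\le\varphi(y)+\eps,\qquad
\max\{G(x',y),G(x,y')\}\le\psi(x)+\eps .
\end{equation}
Let $u$ use $(g(x'),g(y))$ on odd blocks and $(g(x),g(y'))$ on even blocks.
Then $u$ is an $\eps$-equilibrium. If $c_i^0(x',y)=c_i^0(x,y')$, then
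$C_T^{i,0}(u)$ converges.
\end{proposition}

\Prf
Sum, over one block, the distances between $(x^t,y^t)$ and the pair
prescribed for that block. By geometric convergence, the sum is bounded
independently of the block. Only $o(T)$ blocks begin by time $T$. So if
$\theta_T$ is the fraction of the first $T$ dates that lie in odd blocks,
\[
C_T^{i,j}(u)=\theta_T\,c_i^j(x',y)+(1-\theta_T)\,c_i^j(x,y')+o(1).
\]
This gives feasibility, the last assertion, and
$C^{1,0}(u)\le\varphi(y)+\eps$.

Let $v=[u_{-1}|v_1]$ be $1$-feasible, and let $\bar x_T$ be the average law
of player 1's state-action pair under $v$. Take $T=k!$ with $k$ odd. All but
a fraction $1/k$ of the first $T$ dates lie in block $k$, where player 2 uses
$g(y)$. Hence
\[
C_T^{1,j}(v)=c_1^j(\bar x_T,y)+o(1)\qquad(j\ge0).
\]
Let $\bar x\in Z_1$ be an accumulation point of $\bar x_T$ along these times.
Then $c_1^j(\bar x,y)\le C^{1,j}(v)$ for all $j\ge0$. The inequalities with
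$j\ge1$ make $\bar x$ feasible for the program defining $\varphi(y)$. The one
with $j=0$ then gives $C^{1,0}(v)\ge\varphi(y)$. For player 2, use the even
blocks.
\endpf

\head{Smoothed responses and a family of zero-sum games.}
Fix a rational $\tau\in(0,\eta/6]$. For $y\in Y$, let $r_1(y)$ minimize
\[
F(x,y)+\tau\|x\|_2^2
\]
over those $x\in X$ that satisfy $c_1^j(x,y)\le-3\tau$ for every coupled
constraint of player 1. Define $r_2(x)$ in the same way for player 2.

Let $J$ consist of $(1,0)$, $(2,0)$ and the indices $(i,j)$ of the one-sided
constraints, so that $|J|=m+2$. Define $d(x,y)\in\R^J$ by
\[
d_{1,j}(x,y)=c_1^j(r_1(y),y)-c_1^j(x,r_2(x)),\qquad
d_{2,j}(x,y)=c_2^j(x,r_2(x))-c_2^j(r_1(y),y).
\]
Each coordinate is a player's cost as follower minus the same cost as leader.
For $\lambda\in\R^J$ with $\|\lambda\|_1=1$, put
\[
D_\lambda=\sum_{(1,j)\in J}\lambda_{1,j}c_1^j-\sum_{(2,j)\in J}\lambda_{2,j}c_2^j,
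\qquad
H_\lambda(x,y)=D_\lambda(x,y)+\tau\|x\|_2^2-\tau\|y\|_2^2 .
\]
Let $(x_\lambda,y_\lambda)$ be the unique saddle point of $H_\lambda$ on
$X\times Y$, with $x$ minimizing and $y$ maximizing.

\begin{proposition}\label{smooth}
(i) Let $h$ be any of the maps $r_1$, $r_2$ and
$\lambda\mapsto(x_\lambda,y_\lambda)$. It can be evaluated exactly at a
rational point in time polynomial in $L$ and the lengths of $\tau$ and of the
point. It satisfies
\[
\|h(p)-h(\tilde p)\|_1^2\le\frac{7n}{\eta\tau}\,\|p-\tilde p\|_1 .
\]
(ii) We have $0\le F(r_1(y),y)-\varphi(y)\le7\tau/\eta$ and
$0\le G(x,r_2(x))-\psi(x)\le7\tau/\eta$. If all constraints are local, the
upper bounds can be replaced by $\tau$.

\noindent
(iii) For every $\lambda$ we have
$\lambda\cdot d(x_\lambda,y_\lambda)\ge-2\tau$.
\end{proposition}

\Prf
(i) The responses solve convex quadratic programs. These are feasible by
(\ref{slater}), or trivially if there are no coupled constraints. The
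optimality conditions for the saddle point form a linear complementarity
problem with a positive semidefinite matrix, which is again a convex
quadratic program.

For the estimates we use the following fact. If $p^*$ minimizes the sum of a
convex function and $\tau\|p\|_2^2$ over a convex set, then the value at any
$p$ in the set exceeds the minimum by at least $\tau\|p-p^*\|_2^2$.

Let $(x,y)$ and $(\tilde x,\tilde y)$ be the saddle points for $\lambda$ and
$\tilde\lambda$, and let $\Delta$ be their Euclidean distance. The fact gives
\[
H_\lambda(\tilde x,y)-H_\lambda(x,\tilde y)\ge\tau\Delta^2,\qquad
H_{\tilde\lambda}(x,\tilde y)-H_{\tilde\lambda}(\tilde x,y)\ge\tau\Delta^2 .
\]
Since $|H_\lambda-H_{\tilde\lambda}|\le\|\lambda-\tilde\lambda\|_1$, adding
them yields $\tau\Delta^2\le\|\lambda-\tilde\lambda\|_1$.

For $r_1$, let $\nu=\nu(x,y)$ be the largest of $0$ and the numbers
$c_1^j(x,y)+3\tau$, over the coupled constraints of player 1. If $\nu>0$, mix
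$x$ with $x^\circ$, giving $x^\circ$ the weight
$\nu/(\nu+\eta/2)\le2\nu/\eta$. By (\ref{slater}) the mixture is feasible for
the program defining $r_1(y)$. The objective of that program is convex with
values in $[-1,2]$, so the mixing raises it by at most $6\nu/\eta$. Therefore
$r_1(y)$ also minimizes
\[
F(x,y)+\tau\|x\|_2^2+6\nu(x,y)/\eta
\]
over all of $X$. Replacing $y$ by $\tilde y$ changes this function by at most
$7\|y-\tilde y\|_1/\eta$. Applying the fact at both minimizers and adding, we
obtain $\tau\|r_1(y)-r_1(\tilde y)\|_2^2\le7\|y-\tilde y\|_1/\eta$. The same
holds for $r_2$, and the Cauchy--Schwarz inequality finishes the proof of
(i).

(ii) The point $r_1(y)$ is feasible for the program defining $\varphi(y)$,
which gives the lower bound. The quadratic term lies in $[0,\tau]$, which
settles the local case. In general, mix a minimizer for $\varphi(y)$ with
$x^\circ$, giving $x^\circ$ the weight $3\tau/\eta$. The mixture satisfies
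the tightened constraints, and its cost is at most $\varphi(y)+6\tau/\eta$.
Player 2 is treated in the same way.

(iii) The saddle point inequalities give, for \emph{all} $x'\in X$ and
$y'\in Y$,
\[
D_\lambda(x',y_\lambda)+\tau\ \ge\ D_\lambda(x_\lambda,y_\lambda)\ \ge\
D_\lambda(x_\lambda,y')-\tau .
\]
For $x'=r_1(y_\lambda)$ and $y'=r_2(x_\lambda)$, the difference
$D_\lambda(x',y_\lambda)-D_\lambda(x_\lambda,y')$ equals
$\lambda\cdot d(x_\lambda,y_\lambda)$.
\endpf

\head{Equalizing the two regimes.}
For Theorem~\ref{main}(i) we need the two regimes to have exactly the same
objective costs. This is a root finding problem in the plane. It is tractable
because $\varphi$ and $\psi$ are concave when all constraints are local.

\begin{proposition}\label{equal}
If all constraints are local, then one can compute in time polynomial in $L$
rational points $x,x'\in X$ and $y,y'\in Y$ such that
\begin{equation}\label{eq}
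F(x',y)=F(x,y')=\varphi(y),\qquad G(x',y)=G(x,y')=\psi(x).
\end{equation}
\end{proposition}

\Prf
Here $\varphi(y)=\min_{x\in X}F(x,y)$ is concave and $1$-Lipschitz. By linear
programming duality, the condition $p\le\varphi(y)$ is expressed by a linear
system of polynomial length in $p$, $y$ and dual variables. The same holds
for $\psi$. In particular we can compute a maximizer $y^*$ of $\varphi$ on
$Y$ and a maximizer $x^*$ of $\psi$ on $X$.

Let $\tau=\delta^2$, where $\delta\le1/4$ is a power of $1/2$ to be fixed in
Step 4. Define $f:X\times Y\to\R^2$ by
\[
f(x,y)=\bigl(\varphi(y)-F(x,r_2(x)),\ \psi(x)-G(r_1(y),y)\bigr).
\]
By Proposition~\ref{smooth}, $\|f-d\|_\infty\le\tau$. Hence
$\lambda\cdot f(x_\lambda,y_\lambda)\ge-3\tau$ for every $\lambda\in\R^2$
with $\|\lambda\|_1=1$, whatever the signs of its coordinates. Steps 1--3
find a point with $\|f\|_\infty\le10\tau$, in time polynomial in $L$ and
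$\log(1/\tau)$.

\medskip\noindent
{\it Step 1: a family of curves.}
Define $\gamma_\lambda:[0,2]\to\R^2$ by setting, for $\sigma\in[0,1]$,
\begin{align*}
\gamma_\lambda(\sigma)&=f\bigl(x_\lambda,(1-\sigma)y_\lambda+\sigma y^*\bigr)
 +8\tau(1-\sigma)\lambda+(9\tau\sigma,0),\\
\gamma_\lambda(1+\sigma)&=f\bigl((1-\sigma)x_\lambda+\sigma x^*,y^*\bigr)
 +(9\tau,\tau\sigma).
\end{align*}
The two formulas agree at $1$. The terms added to $f$ have sup norm at most
$9\tau$, so it suffices to find $\lambda$ and $\sigma$ with
$\|\gamma_\lambda(\sigma)\|_\infty\le\tau$. The curves have four properties.
\begin{itemize}
\item[(a)] We have $\lambda\cdot\gamma_\lambda(0)\ge\tau>0$, since
$\|\lambda\|_2^2\ge1/2$.
\item[(b)] The endpoint $\gamma_\lambda(2)$ does not depend on $\lambda$.
\item[(c)] The first coordinate increases at rate at least $\tau$ on $[0,1]$,
and the second does so on $[1,2]$. This is because a concave function is
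nondecreasing along a segment that ends at a maximizer.
\item[(d)] By Proposition~\ref{smooth}(i), there is a number $\Lambda\ge1$,
polynomial in $n$ and $1/\tau$, such that
\[
\|\gamma_\lambda(\sigma)-\gamma_{\tilde\lambda}(\tilde\sigma)\|_\infty\le
\Lambda\bigl(\|\lambda-\tilde\lambda\|_1+|\sigma-\tilde\sigma|\bigr)^{1/4}.
\]
\end{itemize}

\noindent
{\it Step 2: testing one curve.}
Given a rational $\lambda$, let $\sigma_1$ be the least point of $[0,1]$ at
which the first coordinate of $\gamma_\lambda$ is nonnegative, or $1$ if
there is none. Let $\sigma_2$ be the least point of $[1,2]$ at which the
second coordinate is nonnegative, or $2$ if there is none. Both are found
exactly by linear programming. By (c), each minimizes the absolute value of
its coordinate on its interval. We say that the test of $\lambda$
\emph{succeeds} if $\|\gamma_\lambda(\sigma_k)\|_\infty\le\tau$ for $k=1$ or
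$k=2$.

Choose $\rho>0$ with $\rho+\Lambda(2\rho/\tau)^{1/4}\le\tau$ and
$\log(1/\rho)=O(\log(\Lambda/\tau))$. If the test fails, then
\begin{equation}\label{far}
\|\gamma_\lambda(\sigma)\|_\infty>\rho\qquad\text{for all }\sigma\in[0,2].
\end{equation}
Indeed, suppose that $\|\gamma_\lambda(\sigma)\|_\infty\le\rho$ with
$\sigma\in[k-1,k]$. The $k$th coordinate then has absolute value at most
$\rho$ at both $\sigma$ and $\sigma_k$. So $|\sigma-\sigma_k|\le2\rho/\tau$
by (c), and the test succeeds by (d).

\medskip\noindent
{\it Step 3: bisection.}
Let $\lambda(\omega)$, $0\le\omega\le4$, run once counterclockwise around the
square $\|\lambda\|_1=1$, covering each side linearly in unit time. Let
$\alpha(\omega)$ be a continuous polar angle of $\lambda(\omega)$.

Suppose that $\gamma_{\lambda(\omega)}$ avoids the origin. By (a), its
starting point has a unique polar angle within less than $\pi/2$ of
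$\alpha(\omega)$. Continue this angle continuously along the curve, and call
its final value $\Theta(\omega)$. By (b), any two values of $\Theta$ differ
by a multiple of $2\pi$. On an interval of $\omega$ where all the curves
avoid the origin, $\Theta$ is continuous and hence constant. If $\Theta(0)$
is defined, then $\Theta(4)=\Theta(0)+2\pi$.

After a failed test we can evaluate $\Theta(\omega)$. The points
$0,\sigma_1,1,\sigma_2,2$ cut the curve into four arcs. By (c), each arc is
either a single point or lies in a closed half-plane, namely the left, right,
lower and upper one respectively. The angle swept by an arc is therefore
determined by its two rational endpoints. Computing these angles to a fixed
small precision lets us decide whether two values of $\Theta$ are equal.

Now test $\lambda(0)=\lambda(4)$ and start with the interval $[0,4]$. As long
as the tests fail, test the midpoint of the current interval and keep a half
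at whose ends $\Theta$ differs. Suppose that the length $\ell$ of the
interval reached $\Lambda(2\ell)^{1/4}\le\rho$. By (d) and (\ref{far}), all
its curves would avoid the origin, so $\Theta$ would be constant on it. This
is a contradiction. A test therefore succeeds within $O(\log(\Lambda/\tau))$
steps. Each test is computed afresh from a dyadic $\omega$, by a bounded
number of linear and convex quadratic programs. The total time is thus
polynomial in $L$ and $\log(1/\tau)$.

\medskip\noindent
{\it Step 4: exact rounding.}
We have found $(\hat x,\hat y)$ with $\|f(\hat x,\hat y)\|_\infty\le10\tau$.
Write $r_1(\hat y)$ as a convex combination of vertices of $X$. Every vertex
$\xi$ satisfies $F(\xi,\hat y)\ge\varphi(\hat y)$, and the average excess is
at most $\tau=\delta^2$. The vertices with excess greater than $\delta$ thus
have total weight at most $\delta$. Discard them and renormalize. This moves
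the point by at most $2\delta$ in $\|\cdot\|_1$. The average of
$G(\xi,\hat y)$ over the remaining vertices is then within
$10\tau+2\delta\le12\delta$ of $\psi(\hat x)$.

Let $\xi^-$ and $\xi^+$ be remaining vertices with the least and the greatest
value of $G(\cdot,\hat y)$. In the same way, obtain from $r_2(\hat x)$
vertices $\zeta^-$ and $\zeta^+$ of $Y$, with the least and the greatest
remaining value of $F(\hat x,\cdot)$. Consider the following linear program.

\medskip\noindent
${\bf LP}(\xi^\pm,\zeta^\pm)$: Minimize $\kappa\ge0$ over $x\in X$, $y\in Y$
and $p,q\in\R$, subject to
\begin{gather*}
p\le\varphi(y),\qquad F(\xi^\pm,y)\le p+\kappa,\qquad
F(x,\zeta^-)-\kappa\le p\le F(x,\zeta^+)+\kappa,\\
q\le\psi(x),\qquad G(x,\zeta^\pm)\le q+\kappa,\qquad
G(\xi^-,y)-\kappa\le q\le G(\xi^+,y)+\kappa .
\end{gather*}
The point $(\hat x,\hat y,\varphi(\hat y),\psi(\hat x))$ is feasible with
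$\kappa=12\delta$. The coefficients involve only the input and four vertices,
so the length of the program is bounded by a polynomial in $L$ that
\emph{does not depend on $\delta$}. Hence there is a fixed polynomial $\pi$
such that its value is either $0$ or at least $2^{-\pi(L)}$. We fix
$\delta=2^{-\pi(L)-4}$ at the outset. The value is then $0$.

Compute an optimal solution $(x,y,p,q)$. Since
$\varphi(y)\le F(\xi^\pm,y)\le p\le\varphi(y)$, every $x'$ on the segment
$[\xi^-,\xi^+]$ satisfies $F(x',y)=p=\varphi(y)$. Choose $x'$ on this segment
with $G(x',y)=q$, as the last constraint allows. Likewise, every $y'$ on
$[\zeta^-,\zeta^+]$ satisfies $G(x,y')=q=\psi(x)$, and we choose it with
$F(x,y')=p$. This gives (\ref{eq}).
\endpf

\noindent{\bf Proof of Theorem \ref{main}:}
Part (i) follows from Proposition~\ref{equal} and Proposition~\ref{turns}
with $\eps=0$.

For (ii) and (iii), we may take $\eps$ to be a power of $1/2$. Put
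$\tau=\eps\eta/10$. For $\lambda$ in the probability simplex on $J$, let
$e(\lambda)=d(x_\lambda,y_\lambda)$. We claim that it suffices to find a
rational $\lambda$ with
\begin{equation}\label{good}
e_k(\lambda)\ge-3\tau\qquad\text{for all }k\in J.
\end{equation}
Indeed, take $x=x_\lambda$, $y=y_\lambda$, $x'=r_1(y)$ and $y'=r_2(x)$. In
each regime all the follower's constraints hold, and hence so do the common
ones. The leader's local constraints hold by the definition of $X$ and $Y$.
Her one-sided constraints have value at most $-3\tau$ when she follows, so by
(\ref{good}) they have value at most $0$ when she leads. Finally,
(\ref{lead}) follows from (\ref{good}) and Proposition~\ref{smooth}(ii),
since $7\tau/\eta+3\tau\le\eps$. Proposition~\ref{turns} now proves the
claim.

By Proposition~\ref{smooth}(i),
\[
\|e(\lambda)-e(\tilde\lambda)\|_\infty\le\Lambda'\|\lambda-\tilde\lambda\|_1^{1/4},
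\]
where $\Lambda'\ge1$ is an explicit polynomial in $n$ and $1/(\eps\eta)$.
Consider the closed sets $E_k=\{\lambda:e_k(\lambda)\ge-2\tau\}$. By
Proposition~\ref{smooth}(iii), every $\lambda$ lies in some $E_k$ with
$\lambda_k>0$.

If $m=0$, the simplex is a segment covered by two such sets, each containing
its own endpoint. Bisect while keeping one end in each set. After
$O(\log(\Lambda'/\tau))$ steps the ends are within $(\tau/\Lambda')^4$ of
each other, and either of them satisfies (\ref{good}). This proves (ii).

For general $m$, the Knaster--Kuratowski--Mazurkiewicz lemma gives a point
common to all the $E_k$. Let $Q=\lceil(m+2)(\Lambda'/\tau)^4\rceil$. Some
probability vector with denominator $Q$ lies within $(m+2)/Q$ of that point
in $\|\cdot\|_1$, and so satisfies (\ref{good}). There are at most
$(Q+1)^{m+1}$ such vectors. Trying them all proves (iii).
\endpf

\noindent{\bf Proof of Theorem \ref{hard}:}
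We use two known results. First, for $n\times n$ bimatrix games with entries
in $[0,1]$, finding a $(1/n)$-Nash equilibrium is PPAD-hard \cite{CDT}.
Second, there is a constant $\delta>0$, which we may take rational, for which
the following \emph{threshold problem} is PPAD-hard \cite[Theorem 4.7]{PP}.
Given a directed graph on $n$ vertices and $\theta\in(0,1)$, find
$y\in[0,1]^n$ such that, for every vertex $k$,
\[
\sum_{l\to k}y_l>\theta+\delta\ \Longrightarrow\ y_k\le\delta,\qquad
\sum_{l\to k}y_l<\theta-\delta\ \Longrightarrow\ y_k\ge1-\delta .
\]

(i) Players 1 and 2 choose actions in a given bimatrix game. As in
\cite{myth}, player 3 names one of them, say $i$, and an action $b$ of that
player. Player $i$ pays player 3 the signed amount by which switching to $b$
would have lowered her bimatrix cost. There are no other payments, so the
three costs add up to zero.

Let $u$ be a rotating $\eps$-equilibrium. Each of players 1 and 2 can make
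all her expected stage costs nonpositive, by playing at each date a bimatrix
best reply to the other's scheduled mixed action. Hence
$C^{1,0}(u)\le\eps$ and $C^{2,0}(u)\le\eps$, so $C^{3,0}(u)\ge-2\eps$. For
each profile listed in $u$, take the largest gain available to player 1 or 2
in the bimatrix game. Let $R$ be the least of these numbers. Player 3 can
make all her expected stage costs at most $-R$. Therefore
$-2\eps\le-R+\eps$, and some listed profile gives a $3\eps$-Nash equilibrium.
Take $\eps=1/(3n)$.

(ii) Given a threshold problem, put
\[
\ell_k(y)=\frac12+\frac1{2\delta}\Bigl(\theta-\sum_{l\to k}y_l\Bigr),
\qquad M=2+\lceil1/\delta\rceil .
\]
Then $\ell_k(y)\le M-1$ for all $y\ge0$. The actions of players 1 and 2 are,
respectively, the vertices of the simplices
\[
\Bigl\{(w,q)\in\R_+^{2n}:\sum_k(w_k+q_k)\le nM\Bigr\},\qquad
\Bigl\{y\in\R_+^n:\sum_ky_k\le n(nM+1)\Bigr\}.
\]
We identify a mixed action with its mean. The objectives and the
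time-average constraints are
\begin{align*}
\text{player 1:}\quad&\min\ \sum_k(w_k+2q_k)
 &&\text{subject to }\ \ell_k(y)\le w_k+q_k,\ \ \ell_k(y)-1\le q_k,\\
\text{player 2:}\quad&\min\ \sum_k(y_k-w_k)
 &&\text{subject to }\ w_k\le y_k,
\end{align*}
for all $k$. The choices $w_k=0$, $q_k=M$ and $y_k=nM+1$ give $\Pi_2$ with
$\eta=1$. The costs are polynomially bounded. Rescaling them to $[-1,1]$
divides $\eps$ and $\eta$ by a polynomial, so we may argue with the unscaled
costs.

Take a rotating $\eps$-equilibrium with $\eps=\delta/2$. Associate with each
regime the mean $(w,q,y)$ over one period. All the costs are affine. As in
Proposition~\ref{turns}, each $C^{i,j}$ is therefore the largest value of
$c_i^j$ at these means. In particular, every mean satisfies all the
constraints. Player 2 can feasibly obtain cost $0$ by choosing at each date
$y$ equal to the scheduled $w$. Hence $0\le y_k-w_k\le\eps$ at every mean.

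Write $a^+=\max\{a,0\}$, and put
\[
\chi(a)=a^+-(a-1)^+,\qquad
\Phi(y)=\sum_k\bigl(\ell_k(y)^++(\ell_k(y)-1)^+\bigr).
\]
Thus $\chi$ truncates to $[0,1]$. Throughout a regime with mean $y$, player 1
can play $w_k=\chi(\ell_k(y))$ and $q_k=(\ell_k(y)-1)^+$. This deviation is
$1$-feasible, and its cost is the largest value of $\Phi$ over the regimes.
At a regime attaining that value, the equilibrium mean therefore satisfies
\[
\sum_k\Bigl(\bigl[w_k+q_k-\ell_k(y)^+\bigr]
 +\bigl[q_k-(\ell_k(y)-1)^+\bigr]\Bigr)\le\eps .
\]
Both brackets are nonnegative, and their difference is
$w_k-\chi(\ell_k(y))$. It follows that
$|y_k-\chi(\ell_k(y))|\le2\eps=\delta$ for all $k$.

Put $\hat y_k=\min\{y_k,1\}$. If $\sum_{l\to k}\hat y_l>\theta+\delta$, then
$\ell_k(y)<0$, so $\hat y_k\le\delta$. If
$\sum_{l\to k}\hat y_l<\theta-\delta$, then no term of this sum was
truncated, so $\ell_k(y)>1$ and $\hat y_k\ge1-\delta$. Thus $\hat y$ solves
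the threshold problem.

(iii) Take a bimatrix game with actions $0,\dots,n-1$. Each player has an
initial state and a cycle $\mathbb{Z}/n^2\mathbb{Z}$. On the cycle she has
one action, which advances her by one position. From the initial states,
action $k$ takes player 1 to position $k$, and action $l$ takes player 2 to
position $-nl$. The difference of the positions then remains $k+nl$, and it
determines $(k,l)$. Let the costs on the cycles be the bimatrix costs of that
pair, and let them be zero elsewhere. Every stationary policy has the cycle
as its only recurrent class. The average costs of any multi-policy are the
bimatrix costs of its initial mixed actions. In an $\eps$-equilibrium these
mixed actions therefore form an $\eps$-Nash equilibrium. Take $\eps=1/n$.
\endpf

\begin{remark}{\rm
(i) With one state per player, Proposition~\ref{equal} is a statement about
bimatrix games. One can find in polynomial time two mixed profiles with the
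same pair of payoffs, such that the row player responds optimally in the
first and the column player in the second. Requiring the two profiles
themselves to coincide gives the PPAD-hard problem of finding a Nash
equilibrium.

\noindent
(ii) With coupled constraints, $\varphi$ and $\psi$ need not be concave, and
the proof of Proposition~\ref{equal} does not apply. We do not know whether
Theorem~\ref{main}(ii) can be made exact, or whether convergence of the
averages can be added to it.
}\end{remark}

\end{document}
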